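\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[T1]{fontenc}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\relu}{relu}
\begin{document}
\title{Exact Neural Collapse in Deep Linear Discriminant Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
While the implicit bias of Deep LDA has been studied for the scale-invariant Rayleigh quotient on diagonal linear networks, the geometry that it selects in a nonlinear network has remained open. We keep two ingredients of the original method, the ridge on the within-class scatter and the focus on the smallest discriminant eigenvalues, and prove that together they force exact neural collapse. In any homogeneous semialgebraic network with a linear feature layer, once a finite-time separation condition holds, the normalized features converge to one point per class. For balanced classes these points form a regular simplex, and the classifier aligns with it. No weight decay is used. We verify the condition for wide ReLU networks of every depth, with Gaussian initialization and a small ridge. For networks with one leaky ReLU layer and independent inputs, we verify it from every nondegenerate initialization. Conversely, among concave, monotone, homogeneous criteria of the discriminant eigenvalues, only the smallest eigenvalue guarantees the regular simplex.
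\end{abstract}

\section{Introduction}
An overparameterized network can fit its training set in many ways, and gradient training chooses among them. This choice is called the implicit bias. One of its best known forms is neural collapse \cite{PHD}: the features of each class shrink to a point, these points form a regular simplex, and the classifier aligns with the simplex.

Fisher's discriminant analysis compares the scatter between classes with the scatter within them \cite{Fisher}. Dorfer, Kelz and Widmer turned it into a training objective, Deep LDA \cite{Dorfer}. They add a ridge $\lambda I$ to the within-class scatter and raise only the smallest discriminant eigenvalues, expecting that all directions will become similarly discriminative. Li \cite{Li} began the study of its implicit bias and described the learned features as a regular simplex. The result proved there is a conservation law, for one output, a diagonal linear network and $\lambda=0$.

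The simplex cannot be read off from the objective. Any collapsed configuration with affinely independent class means drives the loss to zero when it is scaled up. We prove that the dynamics choose the regular one (Theorems~\ref{th:nc}--\ref{th:leaky}), and that the smallest eigenvalue is the only criterion in a natural class with this property (Theorem~\ref{th:only}). We also show that, with a ridge, the quasi-norm conserved in \cite{Li} is minimized instead (Theorem~\ref{th:dln}).

\section{Literature Review}
For losses with exponential tails, Soudry et al.\ \cite{Soudry} showed that linear classifiers approach the maximum-margin direction. Lyu and Li \cite{LyuLi} and Ji and Telgarsky \cite{JT} obtained stationary margins and directional convergence for homogeneous networks, once the loss is below a threshold. For the square loss the bias depends on the scale of the initialization \cite{Woodworth}, and a small weight decay restores a minimum-norm bias late in training \cite{Grok}. These results do not determine the shape of the features.

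Most proofs of neural collapse treat the features as free variables \cite{Mixon}. The closest in spirit is that of Han, Papyan and Donoho \cite{HPD}, who eliminate the classifier and follow the singular values of a signal-to-noise matrix. With cross-entropy and unequal classes, the means of the small classes can merge \cite{Fang}. Depth can also favor geometries other than the simplex \cite{SML,Garrod}. Tezekbayev et al.\ \cite{SimplexLDA} observe merging classes in a likelihood version of Deep LDA and impose a simplex by hand.

For networks trained on data, Jacot et al.\ \cite{Jacot} prove approximate within-class collapse under weight decay, for smooth activations and at least two final linear layers. Their bound on the geometry of the means needs an additional conditioning property, and it becomes exact only as the number of linear layers grows. Min, Zhu and Vidal \cite{Min} treat shallow ReLU networks on orthogonally separable data. Our networks end in two linear maps, the feature layer and the LDA classifier. For Deep LDA we obtain the exact simplex at every fixed depth, with ReLU activations, arbitrary labels and no weight decay.

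One tool is borrowed. Directional convergence goes back to Kurdyka, Mostowski and Parusi\'nski \cite{KMP}, and holds at infinity for differentiable tame losses \cite{Grandjean,DJK}. Our loss is nonsmooth and we need the leading term of its decay, so Appendix~\ref{app} adapts the characteristic exponents and the control function of \cite{KMP}.

\section{Methodology}
The Rayleigh quotient criterion is unchanged by invertible linear maps of the features. The ridge breaks this symmetry with a definite sign, and turns the conservation law of \cite{Li} into a matrix growth law (compare the broken conservation laws of \cite{Kunin}). The feature layer then grows only along the currently weakest discriminant directions. In the limit every direction must be a weakest one, and this forces the simplex.

\subsection{Theoretical Assumptions}
The data are $(x_j,y_j)_{j\le n}$, with $C\ge2$ classes of proportions $\pi_y>0$. Put $K=C-1$. Norms without a subscript are Euclidean or Frobenius norms.

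\smallskip
1. \textbf{Homogeneous Architecture}: The features are $f_\theta(x)=W\phi_\vartheta(x)\in\R^k$, where $k\ge K$ and $\theta=(W,\vartheta)$. For each $x$, the map $\vartheta\mapsto\phi_\vartheta(x)$ is locally Lipschitz, semialgebraic and positively homogeneous of degree $L-1$, for an integer $L\ge2$. This includes bias-free networks built from dense, convolutional, pooling, ReLU and leaky ReLU layers. Write
\[
H=n^{-1/2}[\phi_\vartheta(x_1),\dots,\phi_\vartheta(x_n)],\qquad F=WH,\qquad r=\|\theta\|,\qquad u=\theta/r .
\]

2. \textbf{Regularized Eigenvalue Objective}: Let $P$ be the orthogonal projection of $\R^n$ onto the vectors that sum to zero on each class. Let the columns of $B\in\R^{n\times K}$ be an orthonormal basis of the vectors that are constant on classes and sum to zero. Then $PB=0$. With $M=FB$, the scatter matrices are $S_w=FPF^\top$ and $S_b=MM^\top$. For $\lambda>0$ put
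\[
A=S_w+\lambda I,\qquad E=A^{-1}M,\qquad V=M^\top E=E^\top AE .
\]
The matrix $E$ holds the weights of the LDA classifier. The eigenvalues $v_1\le\dots\le v_K$ of $V$ are the $K$ discriminant eigenvalues of the pair $(S_b,A)$. For a window $\epsilon\ge0$ define
\begin{equation}\label{eq:loss}
v=\min_{1\le j\le K}\frac{v_1+\dots+v_j+\epsilon}{j}-\epsilon,\qquad \cL=\frac1v\quad\text{on }\{v>0\}.
\end{equation}
Thus $v_1-\epsilon\le v\le v_1$. The main case is $\epsilon=0$, where $v=v_1$, and $v>0$ says that the class means are affinely independent. For $\epsilon>0$ the gradient averages several lowest eigenvalues, all within $\epsilon$ of $v_1$. This is the selection rule of \cite{Dorfer} when $C\le3$. For larger $C$ the cut is placed differently inside the window, so that the rule comes from a continuous objective.

\smallskip
3. \textbf{Continuous Gradient Flow}: A \emph{trajectory} is a locally absolutely continuous curve $\theta:[0,\infty)\to\{v>0\}$ such that, for almost every $t$, $-\dot\theta(t)$ is one of the gradients $g$ defined in \eqref{eq:grad} below. The results hold for every trajectory.

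\subsection{Homogeneous Networks}
By Ky Fan's principle, $v+\epsilon$ is the minimum of $(\tr \Pi V+\epsilon)/\tr\Pi$ over nonzero orthogonal projections $\Pi$. Let $Q$ be any convex combination of the matrices $\Pi/\tr\Pi$ with $\Pi$ minimizing. Then
\begin{equation}\label{eq:Q}
Q\succeq0,\qquad \tr Q=1,\qquad V\succeq vI,\qquad v\le\langle Q,V\rangle\le v+\epsilon .
\end{equation}
A minimizing $\Pi$ also minimizes $\tr\Pi(V-(v+\epsilon)I)$ over all projections. So $\ran Q$ lies in the span of the eigenvectors of $V$ with eigenvalue at most $v+\epsilon$.

A \emph{Jacobian} at $\theta$ is a map $J(\Delta,\zeta)=\Delta H+W(J_H\zeta)$, where $J_H$ belongs to the Clarke Jacobian of $H$ at $\vartheta$. Euler's identity gives $J\theta=LF$. Differentiating $\langle Q,V\rangle$ in $F$ leads to the gradients
\begin{equation}\label{eq:grad}
g=J^*R,\qquad R=2\cL^2\big(EQE^\top FP-EQB^\top\big).
\end{equation}

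Along any absolutely continuous curve, for almost every $t$,
\begin{equation}\label{eq:chain}
\dot\cL=\langle g,\dot\theta\rangle\quad\text{for all gradients }g .
\end{equation}
Indeed, locally Lipschitz semialgebraic functions obey this rule for all their Clarke subgradients \cite[Theorem 5.8]{DDKL}, so $\dot F=J\dot\theta$ for all $J$. Also, where a minimum is differentiable, it has the derivative of each differentiable active term. In particular $\dot\cL=-\|g\|^2$ on a trajectory.

\subsubsection{Growth Lemma for Homogeneous Networks}
Put
\[
Z=\cL^2EQE^\top,\qquad a=\tr(ZS_w),\qquad\beta=\lambda\tr Z,\qquad \Xi=V^{-1}E^\top FP .
\]

\begin{lemma}\label{lem:growth}
For every gradient, $RF^\top=-2\lambda Z$ and
\begin{gather}
\cL\le a+\beta\le\cL+\epsilon\cL^2,\qquad \beta\ge\lambda/\|M\|^2,\label{eq:ab}\\
2a=\langle R,M\Xi\rangle,\qquad\|\Xi\|_\op\le\sqrt\cL,\qquad 2\beta\le\|R\|\sqrt{\lambda K(v+\epsilon)} .\label{eq:PL}
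\end{gather}
Along a trajectory $r\to\infty$, and almost everywhere
\begin{equation}\label{eq:growth}
\frac{d}{dt}WW^\top=4\lambda Z,\qquad\frac{d}{dt}r^2=4L\beta .
\end{equation}
\end{lemma}

\begin{proof}
Since $M^\top=E^\top A$, we have $RF^\top=2\cL^2EQ(E^\top S_w-M^\top)=-2\lambda Z$. The $W$-block of $g$ is $g_W=RH^\top$. Hence
\begin{equation}\label{eq:radial}
g_WW^\top=-2\lambda Z,\qquad\langle g,\theta\rangle=L\langle R,F\rangle=-2L\beta,
\end{equation}
which gives \eqref{eq:growth}. Next, $a+\beta=\cL^2\langle Q,V\rangle$ and $v\le\langle MQ^{1/2},EQ^{1/2}\rangle\le\|M\|\,v\sqrt{\tr Z}$. This gives \eqref{eq:ab}. As $\|M\|=O(r^L)$, it follows that $r\to\infty$.

Using $\Xi B=0$ and $E^\top M=V$, we get $\langle R,M\Xi\rangle=2\cL^2\langle QE^\top FP,E^\top FP\rangle=2a$. Also $\Xi\Xi^\top\preceq V^{-1}E^\top AEV^{-1}=V^{-1}\preceq\cL I$. Finally, let $\Pi_Q$ project onto $\ran Q$. Then $\beta=\lambda\cL^2\langle EQ,E\Pi_Q\rangle$, where $2\cL^2\|EQ\|=\|RB\|\le\|R\|$ and $\lambda\|E\Pi_Q\|^2\le\tr\Pi_QV\le K(v+\epsilon)$. \qed
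\end{proof}

Define the \emph{normalized margin}
\[
\gamma=\lambda v/r^{2L}.
\]
It is at most $\bar\gamma=\max_{\|u\|=1}\|M(u)\|^2$. If $\theta(t)$ is a trajectory for the ridge $\lambda$, then $\lambda^{-1/(2L)}\theta(\lambda^{1/L}t)$ is one for the ridge $1$, with the same values of $u$, $\cL$ and $\gamma$. So we may take $\lambda=1$ when convenient, and a smaller ridge is equivalent to a larger initialization. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:limit}
Fix the network, the data and $\epsilon$, and let $\lambda=1$.
\begin{enumerate}
\item[(a)] On every trajectory $u$ converges to some $u^*$. Put $\ell=\lim\cL$ and $h=\cL-\ell$. There are $\nu\in(0,2L]$ and $c>0$ with $hr^\nu\to c$, and times $t_i\to\infty$ at which $rg/h\to-\nu u^*$. Only finitely many triples $(\ell,\nu,c)$ occur among all trajectories.
\item[(b)] For every $\gamma_1>0$ there are $r_1,\delta>0$ such that, on every trajectory, $\log\gamma-r^{-\delta}/\delta$ is nondecreasing as long as $\gamma\ge\gamma_1$ and $r\ge r_1$.
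\end{enumerate}
\end{lemma}

\subsection{Neural Collapse in Deep LDA}
Call a trajectory \emph{separating} if $\limsup\gamma>0$. By Lemma~\ref{lem:limit}(a) this is equivalent to $\ell=0$ and $\nu=2L$, and then $\gamma\to1/c$. The property is decided in finite time, by a condition that plays the role of the loss threshold in \cite{LyuLi}.

\begin{lemma}\label{lem:crit}
For every $\gamma_0>0$ there is $\ell_0(\gamma_0)>0$, independent of $\lambda$ and of the initialization, with the following property. If $\gamma\ge\gamma_0$ and $\cL\le\ell_0(\gamma_0)$ at one time, then the trajectory is separating and $\lim\gamma\ge\gamma_0$.
\end{lemma}

\begin{proof}
Take $\lambda=1$. Choose $\gamma_1\in(0,\gamma_0)$ so that none of the finitely many limits of $\gamma$ lies in $[\gamma_1,\gamma_0)$. At the given time $r^{2L}\ge1/(\ell_0\bar\gamma)$. For small $\ell_0$ this gives $r\ge r_1$ and $r^{-\delta}/\delta<\log(\gamma_0/\gamma_1)$. Since $r$ increases, Lemma~\ref{lem:limit}(b) shows that $\gamma$ never falls to $\gamma_1$ afterwards. \qed
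\end{proof}

Let $\bar f$ be the mean training feature, and let $\mu_y$ be the mean of class $y$ minus $\bar f$. The LDA rule assigns $x$ to the class maximizing $\mu_y^\top A^{-1}(f_\theta(x)-\bar f-\mu_y/2)$.

\begin{theorem}[Exact neural collapse]\label{th:nc}
On a separating trajectory, $\theta(t)$ converges in direction to a parameter $\theta^*$ with the following properties.
\begin{enumerate}
\item[(i)] $f_{\theta^*}$ is constant on the training samples of each class. Its feature layer has rank $C-1$, whatever the feature dimension $k$.
\item[(ii)] The centered class means of $f_{\theta^*}$ satisfy
\begin{equation}\label{eq:etf}
\langle\mu_y,\mu_{y'}\rangle=\frac{\mathbf 1\{y=y'\}}{\pi_y}-1 .
\end{equation}
For balanced classes they form a simplex equiangular tight frame.
\item[(iii)] $v_K/v_1\to1$, and $E/\|E\|$ and $M/\|M\|$ have the same limit. At every input with a unique nearest class mean under $f_{\theta^*}$, the LDA rule eventually picks that class.
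\item[(iv)] $\|\theta(t)\|\asymp t^{1/(2L+2)}$ and $\cL(\theta(t))\asymp t^{-L/(L+1)}$.
\end{enumerate}
\end{theorem}

The geometry \eqref{eq:etf} depends only on the class proportions. It gives $\|\mu_y-\mu_{y'}\|^2=1/\pi_y+1/\pi_{y'}$ for $y\ne y'$, so \textbf{small classes are moved farther apart} and never merge.

\begin{proof}
Take $\lambda=1$, so that $\cL r^{2L}\to c$. Put $\theta^*=c^{1/(2L)}u^*$ and
\[
\bar M=\sqrt\cL\,M,\qquad\bar E=\sqrt\cL\,E,\qquad\bar V=\cL V=\bar E^\top\bar M .
\]
By homogeneity $\sqrt\cL f_\theta(x)\to f_{\theta^*}(x)$ for each $x$, and $\bar M\to M_*:=M(\theta^*)$. From $A\succeq I$ and \eqref{eq:Q},
\begin{equation}\label{eq:order}
\bar E^\top\bar E\preceq\bar V\preceq\bar M^\top\bar M,\qquad I\preceq\bar V .
\end{equation}
So $M_*$ has rank $K$, and $\bar E$ and $\bar V$ are bounded. Pass to a subsequence of the times $t_i$ of Lemma~\ref{lem:limit} along which $(\bar E,\bar V,Q)\to(E_*,V_*,Q_*)$.

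At these times $rg/\cL\to-2Lu^*$. Let $W_*$ be the $W$-block of $u^*$. Divide both identities in \eqref{eq:radial} by $\cL$, use $Z/\cL=\bar EQ\bar E^\top$, and take limits:
\begin{equation}\label{eq:key}
L\,W_*W_*^\top=E_*Q_*E_*^\top,\qquad\langle Q_*,E_*^\top E_*\rangle=1 .
\end{equation}
The first identity gives
\[
\ran M_*\subseteq\ran W_*=\ran(E_*Q_*E_*^\top)\subseteq\ran E_* .
\]
The left space has dimension $K$ and the right one has dimension at most $K$. Hence all these spaces coincide, and $Q_*$ is \textbf{positive definite}.

By \eqref{eq:Q}, $1\le\langle Q,\bar V\rangle\le1+\epsilon\cL$, so $\langle Q_*,V_*-I\rangle=0$. Since $V_*\succeq I$, this forces $V_*=I$. Now $E_*^\top E_*\preceq I$ by \eqref{eq:order}, and the second identity in \eqref{eq:key} forces $E_*^\top E_*=I$. As the ranges agree,
\[
M_*=E_*E_*^\top M_*=E_*V_*=E_*,\qquad M_*^\top M_*=I .
\]
Column $j$ of $M_*B^\top$ is $n^{-1/2}\mu_{y_j}$. The Gram matrix of these columns is $BB^\top$, with entries $\mathbf 1\{y_j=y_{j'}\}/(n\pi_{y_j})-1/n$. This proves (ii).

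Along the same times,
\begin{equation}\label{eq:resid}
\|\bar E^\top FP\|^2=\tr(\bar V-\bar E^\top\bar E)\to0 .
\end{equation}
Multiplying by $\cL$ and taking the limit gives $E_*^\top F(\theta^*)P=0$. The columns of $F(\theta^*)$ lie in $\ran W_*=\ran E_*$. Hence $F(\theta^*)P=0$, which proves (i).

Along the whole trajectory $\bar M^\top\bar M\to I$. So \eqref{eq:order} gives $\bar V\to I$ and
\[
\|\bar E-\bar M\|^2\le\tr(\bar M^\top\bar M-\bar V)\to0 .
\]
Therefore the LDA scores, multiplied by $\cL$, converge to $\mu_y^\top(f_{\theta^*}(x)-\bar f-\mu_y/2)$ with the means taken at $\theta^*$. These are the scores of the nearest-mean rule, which proves (iii). Finally, \eqref{eq:ab} gives $\beta\asymp r^{-2L}$, and integrating \eqref{eq:growth} proves (iv). \qed
\end{proof}

The same limit describes which collapsed network is selected. Consider
\begin{equation}\label{eq:P}
\min\tfrac12\|\theta\|^2\quad\text{subject to}\quad F(\theta)P=0,\quad M(\theta)^\top M(\theta)\succeq I .
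\end{equation}
Equality constraints need not satisfy a constraint qualification. We therefore use sequential KKT conditions with complementarity, in the style of \cite{AMS}.

\begin{proposition}\label{prop:kkt}
The limit $\theta^*$ is feasible for \eqref{eq:P}, and $\|\theta^*\|$ belongs to a finite set independent of $\lambda$ and of the initialization. There are $Y\succ0$, points $\theta_i\to\theta^*$, Jacobians $J_i$ at $\theta_i$ and multipliers $\Lambda_i=\Lambda_iP$ such that
\[
J_i^*(\Lambda_i+M_*YB^\top)\to\theta^*,\qquad\|\Lambda_i\|\,\|F(\theta_i)P\|\to0 .
\]
Suppose also that, for every Jacobian $J$ at $\theta^*$, the map $J^*$ is injective on matrices with columns in $\ran M_*$. Then $\theta^*$ is an exact KKT point: $\theta^*=J^*(\Lambda+M_*YB^\top)$ for some $J$ and some $\Lambda=\Lambda P$.
\end{proposition}

\begin{proof}
Keep the notation and the times of the last proof. The norm $\rho=\|\theta^*\|=c^{1/(2L)}$ takes finitely many values by Lemma~\ref{lem:limit}. Put $\kappa=\rho/r$, let $\Pi_i$ project onto $\ran\bar E$, and set $\theta_i=(\kappa\Pi_iW,\kappa\vartheta)$. Since $\ran E_*=\ran W_*$ has dimension $K$, we have $\theta_i\to\theta^*$. Since $\Pi_iR=R$, homogeneity gives a Jacobian $J_i$ at $\theta_i$ with $J_i^*R=\kappa^{L-1}g$. Hence
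\[
-\frac{\rho r}{2L\cL}\,g=J_i^*\Big(\frac{\rho^2}{L}\kappa^{-L}\sqrt\cL\,\bar EQB^\top+\Lambda_i\Big),\qquad\Lambda_i=-\frac{\rho^2}{L}\kappa^{-L}\bar EQ\bar E^\top FP .
\]
The left side tends to $\theta^*$, the $J_i$ are bounded, and $\kappa^{-L}\sqrt\cL\to1$. This gives the first limit with $Y=\rho^2Q_*/L$. Also $\|F(\theta_i)P\|=\kappa^L\|\Pi_iFP\|=O(\kappa^L\|\bar E^\top FP\|)$, so \eqref{eq:resid} gives the second.

The set of Jacobians has closed graph. If the $\Lambda_i$ were unbounded, a limit point of $\Lambda_i/\|\Lambda_i\|$ would have columns in $\ran M_*$ and lie in the kernel of some $J^*$. So under the injectivity assumption they are bounded, and we pass to the limit. \qed
\end{proof}

\section{Case Studies}
We now verify separation from the start of training in two families of networks. We then turn to other LDA criteria and to the model of \cite{Li}.

\subsection{Wide ReLU Networks of Any Depth}
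Fix $L\ge2$ and $k\ge K$. Let $\phi^{(0)}=x$ and $\phi^{(l)}=\sqrt{2/m}\,\relu(W_l\phi^{(l-1)})\in\R^m$ for $1\le l<L$, and let $f_\theta=W_L\phi^{(L-1)}$. All weights start as independent standard Gaussians, and all are trained.

\begin{theorem}\label{th:wide}
Let the inputs be pairwise linearly independent, with arbitrary labels. For every $\delta\in(0,1)$ there are $m_0$ and $\epsilon_0>0$ such that, for each $m\ge m_0$ and $\epsilon\in[0,\epsilon_0]$, there is $\lambda_0>0$ with the following property. With probability at least $1-\delta$, for every $\lambda\in(0,\lambda_0]$, the initialization has $v>0$ and every trajectory from it is separating. So Theorem~\ref{th:nc} and Proposition~\ref{prop:kkt} apply.
\end{theorem}

\begin{proof}
We use a kernel-regime argument (compare \cite{Du}) only to reach the condition of Lemma~\ref{lem:crit}.

By the law of large numbers, applied layer by layer, the Gram matrix of the vectors $\phi^{(l)}(x_j)$ converges in probability to
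\[
G_l=2\,\mathbb E[\relu(\xi)\relu(\xi)^\top],\qquad\xi\sim N(0,G_{l-1}),
\]
where $G_0$ is the Gram matrix of the inputs. Suppose $G_{l-1}$ is the Gram matrix of pairwise independent vectors $z_j$. The functions $w\mapsto\relu(w^\top z_j)$ have their kinks on distinct hyperplanes, so they are linearly independent. By induction $G_l\succ0$ for $l\ge1$. Thus $F(\theta(0))$ converges in law to a nondegenerate Gaussian matrix, for which $FB$ has rank $K$ almost surely.

For $\lambda\le1$ we have $v_1\ge\sigma_{\min}(M)^2/(\|F\|^2+1)$. So there is a constant $b$ such that, for large $m$ and with probability at least $1-\delta$, the initialization satisfies
\[
\|F\|\le b,\qquad v_1\ge2/b\ \text{ for all }\lambda\le1,\qquad\sigma_{\min}(H)\ge2/b,\qquad\|W_l\|_\op\le3\sqrt m .
\]
Put $\epsilon_0=1/b$. Then $v\ge1/b\ge\epsilon$ at all times.

Consider the ball of radius $\rho\le\sqrt m$ around $\theta(0)$. In it $\|W_l\|_\op\le4\sqrt m$. Hence $H$ is $b'm^{-1/2}$-Lipschitz and $F$ is $b'$-Lipschitz there, with $b'$ independent of $m$ and $\rho$. Fix
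\[
\rho=2\big(b^{5/2}+b\sqrt{2K}\big)\exp(b'b^{3/2}).
\]
For large $m$ we have $\sigma_{\min}(H)\ge1/b$ in the ball, so $\|g\|\ge\|RH^\top\|\ge\|R\|/b$. By \eqref{eq:ab} and \eqref{eq:PL},
\[
2\cL\le\|R\|\big(\sqrt\cL\,\|F\|+\sqrt{2K\lambda/\cL}\big).
\]
The arc length $\tau$ satisfies $\dot\tau=-\dot\cL/\|g\|$. So, until the trajectory leaves the ball,
\[
\dot\tau\le\frac b2\Big((b+b'\tau)\cL^{-1/2}+\sqrt{2K\lambda}\,\cL^{-3/2}\Big)(-\dot\cL).
\]
While $\lambda\le\cL\le b$, Gr\"onwall's inequality gives $\tau\le\rho/2$. But the trajectory does leave the ball, by Lemma~\ref{lem:growth}. So it reaches $\cL\le\lambda$ inside the ball. There $\gamma\ge r^{-2L}\ge\gamma_0:=(3Lm+\rho)^{-2L}$, which does not depend on $\lambda$. Take $\lambda_0=\min\{1,\ell_0(\gamma_0)\}$ and apply Lemma~\ref{lem:crit}. \qed
\end{proof}

\subsection{Leaky ReLU Networks from Every Initialization}
\begin{theorem}\label{th:leaky}
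Let $f_\theta(x)=W_L\cdots W_2\,\sigma(W_1x)$, with $\sigma(s)=\max(s,\alpha s)$ and $0<\alpha\le1$. Let the inputs be linearly independent. For all widths, all $\lambda>0$ and all $\epsilon\ge0$, every trajectory is separating, and $\theta^*$ is an exact KKT point of \eqref{eq:P}.
\end{theorem}

\begin{proof}
Take $\lambda=1$, and let $X$ have columns $x_j$. Every Jacobian maps a perturbation $\Delta$ of $W_1$ to $n^{-1/2}W_L\cdots W_2(S\odot(\Delta X))$, for a matrix $S$ with entries in $[\alpha,1]$. Since $X$ has independent columns, we can solve $S\odot(\Delta X)=\sigma(W_1X)B\Xi$ with $\|\Delta\|=O(r\sqrt\cL)$. The image of this $\Delta$ is $M\Xi$. So \eqref{eq:PL} gives
\[
a=O\big(\sqrt\cL\,r\|g\|\big).
\]
At the times $t_i$ of Lemma~\ref{lem:limit} we have $r\|g\|=O(h)$, and $\beta/h\to\nu/(2L)$ by \eqref{eq:radial}. Therefore
\[
\cL\le a+\beta\le h\Big(\frac{\nu}{2L}+o(1)+O(\sqrt\cL)\Big).
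\]
Since $h\to0$, we get $\ell=0$. Then $h=\cL$, and the same inequality gives $\nu=2L$.

Finally, suppose $J^*\Lambda=0$ at $\theta^*$. The $W_1$-block gives $(W_L\cdots W_2)^\top\Lambda=0$. If the columns of $\Lambda$ lie in $\ran M_*\subseteq\ran(W_L\cdots W_2)$, then $\Lambda=0$. So the last part of Proposition~\ref{prop:kkt} applies. \qed
\end{proof}

\subsection{Other Discriminant Criteria}
Call $\Psi$ a \emph{criterion} if it is a concave function on positive definite $K\times K$ matrices that depends only on the eigenvalues, is nondecreasing in the order $\preceq$, is positively homogeneous of degree one, and has $\Psi(I)=1$. These are the invariant information functions of optimal design \cite{Puk}. Examples are $v_1$ and the arithmetic, geometric and harmonic means of the eigenvalues. The first two means correspond to the trace and determinant forms of LDA. Trajectories of $\cL=1/\Psi(V)$ are defined by \eqref{eq:grad}, with $Q$ in the superdifferential $\partial\Psi(V)$.

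\begin{theorem}\label{th:only}
Let $\Psi$ be a criterion other than $v_1$, and let $L\ge2$. There are linearly independent inputs, one per class, on which no trajectory of $1/\Psi(V)$ has $M^\top M/\|M\|^2\to I/K$, for any depth-$L$ linear network and any $\lambda>0$. That is, the normalized class means do not tend to a regular simplex.
\end{theorem}

On the same data and networks, $v_1$ gives the regular simplex on every trajectory, by Theorem~\ref{th:leaky} with $\alpha=1$.

\begin{proof}
Each $Q\in\partial\Psi(I)$ is positive semidefinite, has trace one, and satisfies $\Psi(V)\le\langle Q,V\rangle$ for all $V$. If $Q_{11}=1$, then $Q=e_1e_1^\top$, and invariance gives $\Psi\le v_1$. Monotonicity gives $\Psi\ge v_1$, a contradiction. By compactness, $\omega:=\max\{Q_{11}:Q\in\partial\Psi(I)\}<1$.

Choose a positive diagonal matrix $D$ with $\tr D^{-2/L}=1$ and $D_{11}^{-2/L}>\omega$. Take $n=C$. Let $X$ consist of the rows of $\sqrt n\,DB^\top$ followed by a row of ones, so that $X$ is invertible. Then $S_w=0$ and $M=W_L\cdots W_2UD$, where $U$ consists of the first $K$ columns of $W_1$. The last column of $W_1$ does not enter the loss, and we discard it. Take $\lambda=1$, so that $V=M^\top M$. The flow gives $U^\top\dot U=2\Psi^{-2}D^{-1}VQD$, and $\langle Q,V\rangle=\Psi(V)$ by homogeneity. Hence
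\begin{equation}\label{eq:U}
\frac{d}{dt}(U^\top U)_{11}=\frac{4(VQ)_{11}}{\Psi^2},\qquad\frac{d}{dt}\|U\|^2=\frac4\Psi .
\end{equation}
The differences $W_{l+1}^\top W_{l+1}-W_lW_l^\top$, with $U$ in place of $W_1$, are constant \cite{ACH}. So if $U$ were bounded, $\Psi$ would be bounded too. By \eqref{eq:U}, $\|U\|\to\infty$.

Suppose the conclusion fails, so that $V/\Psi(V)\to I$. Divide all layers by $\|U\|$. Every limit point is balanced, so it satisfies $(U^\top U)^L=D^{-1}VD^{-1}$. At such a point $\|U\|=1$ and $V$ is a multiple of $I$, so $U^\top U=D^{-2/L}$. Thus $(U^\top U)_{11}/\|U\|^2\to D_{11}^{-2/L}>\omega$.

On the other hand, $Q\in\partial\Psi(V/\Psi(V))$ stays bounded and has all its limit points in $\partial\Psi(I)$. So the ratio of the two derivatives in \eqref{eq:U} has upper limit at most $\omega$. Integrating gives $\limsup\,(U^\top U)_{11}/\|U\|^2\le\omega$, a contradiction. \qed
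\end{proof}

\subsection{Diagonal Linear Networks}
Take $C=2$, $k=1$ and $f_\theta(x)=w^\top x$ with $w_i=\prod_{l\le L}\theta_i^{(l)}$. As in \cite{Li}, all layers start from the same positive vector. They remain equal and positive, by uniqueness for smooth differential equations. Let $\Sigma$ and $zz^\top$ be the within-class and between-class scatter of the inputs, with the sign chosen so that $M=z^\top w>0$. Then
\[
\cL=\frac{w^\top\Sigma w+\lambda}{(z^\top w)^2},\qquad\dot w_i=-Lw_i^{2-2/L}\,\partial_i\cL .
\]
For $\lambda=0$, the sum $\sum_iw_i^{2/L}$ is conserved \cite{Li}. Let $\mathcal P$ be the set of minimizers of $w^\top\Sigma w$ on the polyhedron $\{w\ge0,\ z^\top w=1\}$. It is nonempty and consists of the best nonnegative Fisher directions. Let $a_*$ be the minimum value.

\begin{theorem}\label{th:dln}
Let $\lambda>0$ and $\bar w=w/(z^\top w)$, with arbitrary data. If $L=2$, then $\bar w$ converges to a point of $\mathcal P$ of least $\ell_1$ norm. If $L\ge3$, then for almost every initialization $\bar w$ converges to a strict local minimizer of $\sum_iw_i^{2/L}$ on $\mathcal P$, with at most $n-1$ nonzero entries.
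\end{theorem}

\begin{proof}
Here $a=\bar w^\top\Sigma\bar w\ge a_*$, $\beta=\lambda/M^2$ and $\nabla\cL=(2/M)(\Sigma\bar w-(a+\beta)z)$. For $w'\in\mathcal P$ we have $w'^\top\Sigma\bar w\le(a+a_*)/2$. Hence
\begin{equation}\label{eq:test}
-\langle\nabla\cL,w'\rangle\ge(2\beta+a-a_*)/M .
\end{equation}

Let $L=2$. By \eqref{eq:growth}, $\frac{d}{dt}\|w\|_1=4\beta$. So \eqref{eq:test} gives
\[
\frac{d}{dt}\sum_iw_i'\log w_i\ge\|\bar w\|_1\Big(1+\frac{a-a_*}{2\beta}\Big)\frac{d}{dt}\log\|w\|_1 .
\]
Now $\sum_iw_i'\log w_i\le\|w'\|_1\log\|w\|_1$ and $\|w\|_1\to\infty$. So the coefficient on the right has lower limit at most $\|w'\|_1$. The direction of $w$ converges by Lemma~\ref{lem:limit}. Hence $\bar w$ converges, to a point of $\ell_1$ norm at most $\|w'\|_1$. Then $M\to\infty$ and $\beta\to0$, which forces $a\to a_*$.

Let $L\ge3$ and $\xi_i=w_i^{2/L-1}$. Then $\dot\xi=(L-2)\nabla\cL$ lies in the span $\mathcal R=\ran(\Sigma+zz^\top)$ of the centered inputs. Since $\langle\xi,w'\rangle>0$, \eqref{eq:test} gives $\int(a-a_*)/M\,dt<\infty$. Since $\int\beta\,dt=\infty$ and $M$ is bounded below, $\int dt/M=\infty$. So $\liminf a=a_*$.

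Let $\hat w$ be the limiting direction of $w$, with support $S$. Then $\xi_S\to0$, so $\xi_S(0)$ lies in the coordinate projection $\mathcal R_S$. Outside a null set of initializations this forces $\mathcal R_S=\R^S$. Hence $|S|\le n-1$, and no nonzero vector supported on $S$ lies in $\mathcal R^\perp$. As $\hat w^\top\Sigma\hat w\le\cL(\theta(0))(z^\top\hat w)^2$, we must have $z^\top\hat w>0$. So $\bar w$ converges to a point $w^*\in\mathcal P$ with support $S$.

If $w^*+e\in\mathcal P$, then $e\in\mathcal R^\perp$, so $\|e_S\|=O(\|e_{S^c}\|)$. For small $e\ne0$, the sum $\sum_iw_i^{2/L}$ thus gains at least $\|e_{S^c}\|_\infty^{2/L}$ off $S$ and loses $O(\|e_{S^c}\|)$ on $S$. The gain dominates. \qed
\end{proof}

\section{Conclusion}
Deep LDA selects an exact simplex because of two ingredients: (1) the ridge, which makes the weights grow without bound, and (2) the smallest-eigenvalue criterion, which confines the growth of the feature layer to the weakest directions. Both are needed. With $\lambda=0$, $\epsilon=0$ and $k=K$, the loss is the top eigenvalue of $S_b^{-1}S_w$, and a collapsed nondegenerate simplex of any shape is a rest point. With any other criterion, Theorem~\ref{th:only} gives data on which the regular simplex is not the limit.

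The results concern full-batch gradient flow with a linear feature layer. They do not cover the batch normalization, final ReLU and weight decay used in the experiments of \cite{Dorfer}, nor its exact cut-off for four or more classes. The thresholds $\ell_0$ and $\lambda_0$ are not explicit, and $\lambda_0$ may depend on the width. Stationarity for \eqref{eq:P} does not imply global optimality. Explicit thresholds and stochastic gradient descent remain open.

\appendix
\section{Proof of the Limit Lemma}\label{app}
We first note that trajectories exist. For a locally Lipschitz semialgebraic function, the inclusion $\dot\theta\in-\partial\cL(\theta)$, with the limiting subdifferential, has local solutions \cite[Corollary 3.7 and Section 4]{DIL}. Limiting subgradients have the form \eqref{eq:grad}, by the rules for maxima and compositions \cite[Theorems 10.31 and 10.49]{RW}. Solutions extend to all times, because the sublevel sets of $\cL$ are closed and $\int\|\dot\theta\|^2dt\le\cL(\theta(0))$. From now on $\lambda=1$.

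\subsection{Two Semialgebraic Estimates}
We use the following standard facts \cite{BCR}.
\begin{enumerate}
\item[(S1)] First-order definitions preserve semialgebraicity. A semialgebraic subset of $\R$ that contains no interval is finite.
\item[(S2)] For large $r$, a semialgebraic function of $r$ is either zero, or $C^1$ and asymptotic to $c'r^b$ with $c'\ne0$ and $b\in\mathbb Q$. In the second case its logarithmic derivative with respect to $\log r$ tends to $b$.
\item[(S3)] (Curve selection.) Suppose $r\to\infty$ along a sequence in a semialgebraic set, and finitely many semialgebraic functions have limits in $[-\infty,\infty]$ along it. Then they have the same limits along a semialgebraic curve in the set, parametrized by $r$.
\item[(S4)] Let $x>0$ and $y\ge0$ be semialgebraic functions such that $y\to0$ whenever $x\to0$. Then $y\le x^\eta$ for small $x$, for some rational $\eta\in(0,1)$.
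\end{enumerate}

Let $\Gamma$ be the semialgebraic set of pairs $(\theta,g)$. Fix a level $\ell\in\R$ and put $h=\cL-\ell$. Where $h\ne0$, define $p$ and $q$ by
\[
rg/h=p-qu,\qquad p\perp u .
\]
A prime denotes the derivative in $s=\log r$. Along a semialgebraic curve in $\Gamma$ with $h\ne0$, \eqref{eq:chain} gives, for large $r$,
\begin{equation}\label{eq:curve}
(\log|h|)'=-q+\langle p,u'\rangle .
\end{equation}
On such a curve $u'\to0$ and $|h|\sim c'r^{-\nu}$ with $\nu\in\mathbb Q$, by (S2). So \emph{if $p$ is bounded on the curve, then $q\to\nu$}.

\begin{lemma}\label{lem:exp}
There is a finite set $\mathcal E\subset\mathbb Q$ with the following property. For every $\bar p>0$ there are $r_0,c_0>0$ and a rational $\delta>0$ such that each point with $\|p\|\le\bar p$ and $r\ge r_0$ has a unique exponent $\nu\in\mathcal E$ satisfying
\[
|q-\nu|\le r^{-\delta},\qquad\big|\log(|h|r^\nu)\big|\le c_0 .
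\]
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the set of limits of $q$ along sequences with $r\to\infty$ and $p$ bounded. By (S3) and \eqref{eq:curve}, all such limits are finite and rational. By (S1), $\mathcal E$ is finite. Applying (S4) to $1/r$ and $\operatorname{dist}(q,\mathcal E)$ gives the first bound, and uniqueness for large $r$. If the second bound failed for all $r_0$ and $c_0$, there would be a curve with $p$ bounded, $q\to\nu$, and $|h|r^\nu$ tending to $0$ or $\infty$. But on such a curve $|h|\sim c'r^{-\nu}$. \qed
\end{proof}

For $\nu\in\mathcal E$, let $\Gamma_\nu=\{h>0,\ \|p\|\le\bar p,\ |q-\nu|\le r^{-\delta}\}$.

\begin{lemma}\label{lem:loj}
Fix $c>0$, and put $e=hr^\nu/c-1$ and $x=|e|+r^{-\delta}$. There is $\eta\in(0,1)$ such that $x^{1-\eta}\le\|p\|+r^{-\delta/2}$ at all points of $\Gamma_\nu$ where $x$ is small.
\end{lemma}

\begin{proof}
Take a semialgebraic curve in $\Gamma_\nu$ with $x\to0$. By (S2), $|e|=O(|e'|)$. By \eqref{eq:curve},
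\[
e'=(1+e)(\nu-q+\langle p,u'\rangle)=O(r^{-\delta})+o(1)\|p\| .
\]
So $x/(\|p\|+r^{-\delta/2})\to0$ on the curve. By (S3) the same holds on every sequence with $x\to0$, and (S4) finishes the proof. \qed
\end{proof}

\subsection{Behavior of a Trajectory}
By Lemma~\ref{lem:growth}, $s=\log r$ is a locally bi-Lipschitz change of time, and $s\to\infty$. We discard the null set of times at which the flow equation or \eqref{eq:chain} fails. Whenever $h>0$, \eqref{eq:radial} gives $q=2L\beta/h>0$. The flow gives $\dot s=qh/r^2$, $\dot u=-ph/r^2$ and $\dot h=-h^2(\|p\|^2+q^2)/r^2$. Therefore
\begin{equation}\label{eq:flow}
u'=-p/q,\qquad(\log h)'=-q-\|p\|^2/q .
\end{equation}

\subsubsection{Proof of Lemma~\ref{lem:limit}(a)}
Take $\ell=\lim\cL$. Then $h>0$, since $\cL$ decreases strictly. By \eqref{eq:ab} and \eqref{eq:flow}, $-h'\ge2L\beta\ge2Lr^{-2L}/\bar\gamma$. Integrating to infinity gives
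\begin{equation}\label{eq:hlow}
h\ge r^{-2L}/\bar\gamma .
\end{equation}

\emph{The exponent.} Put $\bar p=\max(\mathcal E\cup\{2L\})$, so $\bar p\ge4$. Call a time \emph{slow} if $\|p\|\le\bar p$, and \emph{fast} otherwise. At fast times $(\log h)'\le-2\|p\|\le-4L$. By \eqref{eq:hlow}, there are arbitrarily late slow times. Let $\nu$ be the least exponent of Lemma~\ref{lem:exp} that occurs at arbitrarily late slow times, and put
\[
\Phi=\log(hr^\nu)+2r^{-\delta}/\delta .
\]
At late slow times $q\ge\nu-r^{-\delta}$. At fast times $q+\|p\|^2/(2q)\ge\sqrt2\,\bar p\ge\nu+1$. So at all late times
\begin{equation}\label{eq:control}
-\Phi'\ge r^{-\delta}+\frac{\|p\|^2}{2q}+\mathbf 1\{\text{fast}\}.
\end{equation}
Thus $\Phi$ decreases. It is at least $-c_0$ at arbitrarily late times, so it has a finite limit $\log c$. Hence $hr^\nu\to c$. Since $h\to0$ we have $\nu>0$, and \eqref{eq:hlow} gives $\nu\le2L$. The second bound of Lemma~\ref{lem:exp} now excludes all other exponents. So the trajectory is in $\Gamma_\nu$ at all late slow times.

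By \eqref{eq:control}, the fast times have finite $s$-measure, and $\|p\|^2$ is integrable over the late slow times. So there are slow times $t_i\to\infty$ with $p\to0$ and $q\to\nu$.

\emph{The direction.} Put $\tilde\Phi=\Phi-\log c$. At late times $\tilde\Phi>0$ and $\tilde\Phi=O(x)$, where $x\to0$ is as in Lemma~\ref{lem:loj}. At late slow times $q\ge\nu/2$. So \eqref{eq:flow}, \eqref{eq:control} and Lemma~\ref{lem:loj} give constants $c_1,c_2>0$ with
\[
-\tilde\Phi'\ge c_1\frac{(\|p\|+r^{-\delta/2})^2}{q}\ge c_1x^{1-\eta}\|u'\|\ge c_2\tilde\Phi^{1-\eta}\|u'\| .
\]
At late fast times the same bound follows from $-\tilde\Phi'\ge\bar p\|u'\|/2$. Hence $\|u'\|\le-(\tilde\Phi^\eta)'/(c_2\eta)$, and $u$ converges to some $u^*$. At the times $t_i$ we get $rg/h=p-qu\to-\nu u^*$.

\emph{Finiteness.} Consider the semialgebraic set of finite limits of $\cL$ along sequences in $\Gamma$ with $r\to\infty$ and $r\|g\|\to0$. The times $t_i$ show that it contains the limit loss of every trajectory. Fix a point $\ell$ of this set. A curve with $h\to0$ and $h\ne0$ has a positive exponent, so $\|p\|+|q|$ cannot tend to zero on it. By (S3), there is $c_3>0$ with $r\|g\|\ge c_3|h|$ for large $r$ and small $|h|$. So $\ell$ is isolated in the set, which is finite by (S1).

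For each $\ell$, the exponent $\nu$ lies in the finite set $\mathcal E$. For each pair $(\ell,\nu)$, consider the positive finite limits of $hr^\nu$ along sequences in $\Gamma_\nu$ with $r\to\infty$ and $p\to0$. They form a semialgebraic set that contains $c$. Each of its points is isolated by Lemma~\ref{lem:loj}, so it is finite too. \qed

\subsubsection{Proof of Lemma~\ref{lem:limit}(b)}
Use the level $\ell=0$ and $\bar p=2L$. Then $h=\cL$, and \eqref{eq:flow} gives
\[
(\log\gamma)'=q+\|p\|^2/q-2L .
\]
This is nonnegative if $\|p\|>2L$. Otherwise, for large $r$, Lemma~\ref{lem:exp} gives $\nu\in\mathcal E$ with $|\log(\cL r^\nu)|\le c_0$. Since $1/\bar\gamma\le\cL r^{2L}\le1/\gamma_1$, we must have $\nu=2L$ once $r$ exceeds some $r_1$. Then $(\log\gamma)'\ge q-2L\ge-r^{-\delta}$. \qed

\end{document}
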